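# Efficient Inference in Nonparametric Panels without Low Rank or Identified Latent States

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper develops inference for the entries $h_t(\zeta_i)$ of an $N\times T$ nonparametric panel with missing data, where neither the $s$-smooth functions $h_t$ nor the $d$-dimensional states $\zeta_i$ are observed. The matrix may have unbounded rank and no eigengap, the states need not be identified, and the observation probabilities may depend on them. We construct a polynomial-time estimator that is asymptotically normal with an estimable variance. When $N\gg T^{1+d/(2s)}$, it is $\sqrt T$-consistent. Under Gaussian noise it is then, in each fixed model, asymptotically as accurate as the best estimator that knows every $h_t$. The exponent $1+d/(2s)$ is sharp. The only geometric condition is that the rank of an information matrix be locally constant almost everywhere. Without this condition, $\sqrt T$-consistency can be impossible even for infinitely smooth functions. As an application, we obtain efficient confidence intervals for individual treatment effects under latent confounding.

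## 1 Introduction

We study the panel model

$$z_{it}=M_{it}+\varepsilon_{it}=h_t(\zeta_i)+\varepsilon_{it},\qquad z_{it}\text{ observed if }\omega_{it}=1,\tag{1.1}$$

for units $i\le N$ and periods $t\le T$. The state $\zeta_i\in[0,1]^d$ is latent, and $h_t$ is an unknown function of smoothness $s>1$. An entry is observed with unknown probability $p_t(\zeta_i)$. The goal is a confidence interval for $M_{it}$ that is as short as the model permits.

For matrices of exactly low rank, this problem is well understood. See Chen et al. (2019), Xia and Yuan (2021), Yan and Wainwright (2024) and, for generalized factor models, Huang and Gu (2026). Choi and Kwon (2021), Choi et al. (2024) and Chernozhukov et al. (2023) bring this theory to (1.1). They approximate $h_t(\zeta_i)$ by a $K$-term sieve and refit the factors and loadings by least squares.

That approach has two costs. It needs $K$ strong, separated singular values followed by a negligible tail, which smoothness does not provide. It also estimates $K$ loadings for a unit that has only $d$ unknowns. The corresponding term in the variance formula of Choi and Kwon (2021), averaged over the $T_i$ observed periods of unit $i$, is exactly $\sigma^2K/T_i$. Unless the rank is finite, $K$ must diverge. Balancing this variance against the sieve error $K^{-s/d}$ gives the rate $T^{-s/(2s+d)}$, however large $N$ is.

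A second line of work compares similar units. Zhang et al. (2017), Dwivedi et al. (2022) and Aalipur and Kilby (2026) average over estimated neighbors, and the last two give entrywise intervals at nonparametric rates. The closest paper is Feng (2023), whose local principal components attain the optimal nonparametric regression rate. That paper derives rates rather than a limit distribution. It assumes that the distance between two rows controls the distance between their states, and it needs conditions on the local factors. Bonhomme et al. (2022) likewise require injective moments. Feng (2020), Abadie et al. (2024) and Deaner et al. (2025) obtain parametric rates for treatment effects averaged over many units. To our knowledge, none of this work gives $\sqrt T$ inference for a single entry of (1.1) when the rank is infinite.

Our first contribution is an estimator whose error is asymptotically the sum of two oracle errors. One is the error of Gaussian maximum likelihood for $\zeta_i$ when all the functions are known. The other is the error of local polynomial regression when the states are known. When $N\gg T^{1+d/(2s)}$, only the first remains.

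The second contribution is that the states need not be identified. The map from states to rows may be many-to-one, and its image may cross or touch itself. The image may consist of countably many pieces of different, unknown dimensions, including atoms. The density of the states may be unbounded or discontinuous. We use no sample splitting over time.

Third, we prove that the result is sharp. The variance is optimal in each model. The required number of units is optimal up to logarithms. The one geometric assumption cannot be dropped.

The construction draws on several existing ideas:

- weighted averages as proxies for latent variables (Fan and Liao, 2022);
- injectivity of generic projections (Hunt and Kaloshin, 1999; Barański et al., 2020);
- local polynomial fitting of manifolds (Aamari and Levrard, 2019);
- the spectral filter of robust statistics (Diakonikolas et al., 2019; Steinhardt et al., 2018);
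- Le Cam's discretized one-step estimator.

The new observation is that, at almost every unit, a failure of identification acts as a vanishing fraction of outliers among the neighbors. The filter reduces their effect to smaller order than the standard error, however slowly that fraction vanishes.

Section 2 describes the estimator, and Section 3 gives the limit theory and the lower bounds. Section 4 treats individual treatment effects, and Section 5 closes with the limitations. The Appendix contains the proofs.

Throughout, $|\cdot|$ is the Euclidean norm or the cardinality, $\|\cdot\|$ is the operator norm, and $A^+$ is the Moore–Penrose inverse. We put $m=\lceil s\rceil-1$. The $C^s$ norm bounds the derivatives up to order $m$ and the Hölder constants, with exponent $s-m$, of those of order $m$. The standard normal distribution function is $\Phi$. We write "w.p.a.1" for "with probability approaching one".

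## 2 Model and Estimation

### 2.1 A complete panel of observables

The vector $y_{it}=(\omega_{it},\ \omega_{it}z_{it})'$ is always observed. It satisfies

$$y_{it}=g_t(\zeta_i)+e_{it},\qquad g_t=(p_t,\ p_th_t)'.$$

Write $p=p_t(\zeta_i)$, $h=h_t(\zeta_i)$ and $H=\begin{pmatrix}1&0\\h&1\end{pmatrix}$. The error, its covariance matrix and the Jacobian of $g_t$ are

$$e_{it}=H\begin{pmatrix}\omega_{it}-p\\ \omega_{it}\varepsilon_{it}\end{pmatrix},\quad \Sigma(p,h,\sigma^2)=H\begin{pmatrix}p(1-p)&0\\0&p\sigma^2\end{pmatrix}H',\quad \dot g_t=H\begin{pmatrix}\nabla p_t'\\ p\,\nabla h_t'\end{pmatrix}.\tag{2.1}$$

If the functions were known and the noise Gaussian, the score and the information for the state would be

$$S_{it}=\dot g_t'\Sigma^{-1}e_{it}=\frac{\omega_{it}\varepsilon_{it}}{\sigma^2}\nabla h_t(\zeta_i)+\frac{\omega_{it}-p}{p(1-p)}\nabla p_t(\zeta_i),$$

$$J(\zeta)=\mathbb E\left[\frac{p_t\,\nabla h_t\nabla h_t'}{\sigma^2}+\frac{\nabla p_t\nabla p_t'}{p_t(1-p_t)}\right](\zeta),$$

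where the expectation is over $(h_t,p_t)$. We call $k(\zeta)=\operatorname{rank}J(\zeta)$ the local dimension. It may take any value from $0$ to $d$.

We stack the periods into vectors $y_i=x_i+e_i\in\mathbb R^{2T}$, where $x_i=(g_t(\zeta_i))_{t\le T}$. A subscript $t$ on a stacked vector or matrix selects the block for period $t$.

### 2.2 Estimation procedure

The estimator uses the following robust regression twice.

**Algorithm 1** Filtered least squares for data $(\phi_j,y_j)_{j\in\mathcal W}$ with threshold $\lambda$. Start with weights $w_j=1$.

**Step 1** Compute $\widehat\Theta$ minimizing $\sum_jw_j|y_j-\Theta'\phi_j|^2$, and set $R_j=y_j-\widehat\Theta'\phi_j$.

**Step 2** Let $\Pi$ project onto the eigenvectors of $\sum_jw_jR_jR_j'$ with eigenvalue above $\lambda^2$. If $\Pi=0$, return $\widehat\Theta$.

**Step 3** Multiply each $w_j$ by $1-|\Pi R_j|^2/\max_{l:w_l>0}|\Pi R_l|^2$, and return to Step 1.

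Each update sets a positive weight to zero, so there are at most $|\mathcal W|$ updates.

Let $\delta=\min\{N,T\}^{-1/2}$. The tuning parameters $D$, $\bar b$, $b_k$ and $c_0$ are specified in Section 2.4.

**Algorithm 2** Estimating row $i$ of $M$.

**Step 1** Without looking at the data, choose $A=\lceil\log_2N\rceil$ *anchor* units other than $i$. Denote their rows by $y_1^*,\dots,y_A^*$. Call the remaining units other than $i$ *donors*. Draw independent $\xi_a\sim\mathcal N(0,I_D)$. For unit $i$ and for each donor, compute the features
$$\widehat u_j=\sum_{a\le A}2^{-a}\xi_a\,\frac{y_a^{*\prime}y_j}{T}\in\mathbb R^D.$$
Let $\bar u$ be $\widehat u_i$ rounded to the grid $\delta\mathbb Z^D$.

**Step 2** Let $\mathcal W(b)$ be the set of donors with $|\widehat u_j-\bar u|\le b$. Let $\widehat k$ be the element of $\{0,\dots,D\}$ nearest to $\log_2(|\mathcal W(2\bar b)|/|\mathcal W(\bar b)|)$. Put $b=b_{\widehat k}$, $\mathcal W=\mathcal W(b)$ and $n=|\mathcal W|$. Let $\phi$ list the monomials of degree at most $m$ in $\widehat k$ variables. Let $\widehat\phi_j$ be $\phi$ evaluated at the first $\widehat k$ coordinates of $(\widehat u_j-\bar u)/b$.

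**Step 3** Run Algorithm 1 on $(\widehat\phi_j,y_j)_{j\in\mathcal W}$ with $\lambda_1=(\sqrt n+\sqrt T)\log N$. Let $\widetilde x$ be the fitted intercept. Let $\widehat F$ be the $2T\times\widehat k$ matrix of coefficients on the linear monomials, divided by $b$.

**Step 4** Let $\widehat P=I-\widehat F\widehat F^+$. Run Algorithm 1 on $(\widehat\phi_j,\widehat Py_j)_{j\in\mathcal W}$ with $\lambda_2=c_0(\sqrt n+\sqrt T)$. Let $\check x$ be the fitted intercept.

**Step 5** Run generalized least squares on the data of unit $i$:
$$\widehat x=\check x+\widehat Q(y_i-\check x),\qquad \widehat Q=\widehat F(\widehat F'\widehat\Sigma^{-1}\widehat F)^{-1}\widehat F'\widehat\Sigma^{-1}.$$
The estimator is $\widehat M_{it}=\widehat x_{t,2}/\max\{\widehat x_{t,1},\underline p/2\}$.

In Step 5, $\widehat\Sigma$ is block diagonal with blocks $\widehat\Sigma_t=\Sigma(\widetilde p_t,\widetilde h_t,\widehat\sigma^2)$. Here $\widetilde p_t$ is $\widetilde x_{t,1}$ clipped to $[\underline p,1-\underline p]$, and $\widetilde h_t$ is $\widetilde x_{t,2}/\widetilde p_t$ clipped to $[-B,B]$. The constants $\underline p$ and $B$ are those of Assumption 3.1 below. The estimate $\widehat\sigma^2$ is the average of $(z_{jt}-\widetilde h_t)^2$ over the observed entries with $j\in\mathcal W$. If any step is undefined, the output is zero.

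### 2.3 Debiasing strategy

A local polynomial regression on the features would suffice if all units in the window lay on one smooth surface. Without identification conditions, they need not.

For example, suppose that half of the units share one row and the others lie along a curve that ends at that row. A window of radius $b$ around the shared row contains a fraction of order $b$ of foreign units. They cause a bias of order $b^2$, which exceeds the intended $b^s$ when $s>2$. In general, Lemma A.1 shows that the foreign fraction $\epsilon$ tends to zero at almost every unit, but it gives no rate.

Foreign units can move the fit substantially only by creating a large singular value in the residual matrix. The filter detects such singular values. With a threshold of the order of the noise, it leaves a root mean squared bias of order $\sqrt\epsilon\,(T^{-1/2}+n^{-1/2})$. This is negligible whenever $\epsilon\to0$.

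The threshold must therefore not diverge relative to the noise. However, errors in the features also enter the residuals, multiplied by an unknown constant. To first order, they lie in the tangent space of the surface. Step 3 estimates this space with a loose threshold. Step 4 projects it out and applies the tight threshold. Step 5 recovers the discarded coordinates from the data of unit $i$.

### 2.4 Choosing the tuning parameters

We take any fixed integer $D>d$, so only an upper bound on $d$ is needed. The bandwidths are

$$\bar b=\min\{N,T\}^{-1/(4D)},\qquad b_k=\tau\max\{N^{-1/(2s+k)},\,T^{-1/(2s)}\},$$

where the undersmoothing factor $\tau$ may tend to zero arbitrarily slowly. The constant $c_0$ plays the role of the constant in a nuclear norm penalty. Any fixed value above a level depending only on $B$ works.

## 3 Asymptotic Results

The model is held fixed as $N,T\to\infty$, and the target $(i,t)$ is chosen in advance.

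**Assumption 3.1** (States and functions). *The $\zeta_i$ are i.i.d. with a Lebesgue density on $[0,1]^d$. The pairs $(h_t,p_t)$ are i.i.d. and independent of the states. For some $s>1$, $B<\infty$ and $\underline p>0$, both functions have $C^s$ norm at most $B$, and $\underline p\le p_t\le1-\underline p$.*

Discrete types are included, since the functions may be constant on parts of the cube. A unit-specific probability $p_i$ can be treated as a further coordinate of the state. For complete data, take $y_{it}=z_{it}$ and drop the terms in $\nabla p_t$.

**Assumption 3.2** (Noise and missing pattern). *Given the states and functions, the $\omega_{it}$ are independent Bernoulli$(p_t(\zeta_i))$. The $\varepsilon_{it}$ are i.i.d. and independent of all other variables. They have mean zero, variance $\sigma^2>0$ and sub-Gaussian norm at most $B$.*

**Assumption 3.3** (Locally constant dimension). *With probability one, $k(\cdot)$ is constant on some neighborhood of $\zeta_i$.*

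The rank is lower semicontinuous, so the points where it is locally constant always form an open dense set. The assumption asks only that the nowhere dense remainder have probability zero. It holds if $J(\zeta_i)$ is nonsingular almost surely. It also holds, whatever the rank, if $J$ is real analytic on each of countably many open sets that together have probability one.

**Assumption 3.4** (Order for parameters). *We have $\log N=O(\log T)$. The tuning parameters are as in Section 2.4, with $\tau\to0$ and $\tau\log N\ge1$.*

The first condition can always be met by discarding units. Define

$$V_{it}^*=\nabla h_t(\zeta_i)'J(\zeta_i)^+\nabla h_t(\zeta_i),\qquad \upsilon_k=\phi(0)'\big(\mathbb E[\phi(U)\phi(U)']\big)^{-1}\phi(0),$$

where $U$ is uniform on the unit ball of $\mathbb R^k$. The number $\upsilon_k$ is the usual variance constant of local polynomial regression with a uniform kernel. Almost surely $\nabla h_t(\zeta_i)$ lies in the range of $J(\zeta_i)$. Hence $V^*_{it}>0$ exactly when $\nabla h_t(\zeta_i)\ne0$. Statements conditional on this event presume that it has positive probability.

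**Theorem 3.1.** *Let Assumptions 3.1–3.4 hold, and put $k=k(\zeta_i)$. Then $\widehat k=k$ w.p.a.1, and $n$ is of exact order $Nb_k^k$ in probability. There are weights $\kappa_j$ on the donors, depending only on latent states and the draws $\xi_a$, such that $n\sum_j\kappa_j^2\to_p\upsilon_k$ and*

$$\widehat M_{it}-M_{it}=\nabla h_t(\zeta_i)'J(\zeta_i)^+\frac1T\sum_{\ell=1}^TS_{i\ell}+\frac1{p_t(\zeta_i)}\sum_j\kappa_j\omega_{jt}\varepsilon_{jt}+\mathrm{Rem}_{it}.\tag{3.1}$$

*For every nonrandom sequence of sets $\mathcal T\subset\{1,\dots,T\}$,*

$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}|\mathrm{Rem}_{it}|=o_p(T^{-1/2}+n^{-1/2}).$$

*Conditionally on $V_{it}^*>0$,*

$$\mathcal V_{it}^{-1/2}(\widehat M_{it}-M_{it})\xrightarrow{D}\mathcal N(0,1),\qquad \mathcal V_{it}=\frac{V_{it}^*}T+\frac{\sigma^2\upsilon_k}{n\,p_t(\zeta_i)}.$$

Up to the arbitrarily slow factor $\tau^{-k/2}$, the rate is $T^{-1/2}+N^{-s/(2s+k)}$. It adapts to the local dimension of each unit. When $p_t\equiv p$, the first variance term has conditional mean $\sigma^2k/(pT)$ given $\zeta_i$. Thus the diverging sieve dimension $K$ is replaced by $k\le d$.

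**Theorem 3.2** (Feasible CLT). *The normal limit in Theorem 3.1 also holds with $\mathcal V_{it}$ replaced by*

$$\widehat{\mathcal V}_{it}=\widehat a_t'\Big\{\widehat F_t(\widehat F'\widehat\Sigma^{-1}\widehat F)^{-1}\widehat F_t'+\widehat\upsilon\,\widehat\Sigma_t\Big\}\widehat a_t,$$

*where $\widehat a_t=(-\widetilde h_t,1)'/\widetilde p_t$ and $\widehat\upsilon=\phi(0)'(\sum_{j\in\mathcal W}\widehat\phi_j\widehat\phi_j')^{-1}\phi(0)$.*

If $N/T^{1+d/(2s)}\to\infty$, we can let $\tau$ vanish slowly enough that $\tau^dN/T^{1+d/(2s)}\to\infty$. Then $n/T\to\infty$, and the second term of (3.1) is negligible. This gives the following result for entries and group averages.

**Corollary 3.3** (Parametric rate). *Suppose in addition that $\tau^dN/T^{1+d/(2s)}\to\infty$. For every fixed finite set of units $\mathcal I$ and every nonrandom sequence of sets $\mathcal T$,*

$$\frac{\sqrt T}{|\mathcal I||\mathcal T|}\sum_{i\in\mathcal I,\,t\in\mathcal T}(\widehat M_{it}-M_{it})=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\Big(\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\nabla h_t(\zeta_i)\Big)'J(\zeta_i)^+\frac1{\sqrt T}\sum_{\ell=1}^TS_{i\ell}+o_p(1).$$

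*In particular, $\sqrt T(\widehat M_{it}-M_{it})$ is asymptotically $\mathcal N(0,V_{it}^*)$ given $\zeta_i$ and $h_t$.*

The leading term does not involve the anchors or the draws $\xi_a$. In this regime the randomization has no first-order effect.

**Theorem 3.4** (Optimality). *Let the noise be Gaussian, and let $\check M$ be any sequence of estimators of $M_{it}$.*

*(i) Take any model satisfying Assumptions 3.1 and 3.2. Let $\check M$ know the model, all the functions $(h_\ell,p_\ell)$ and all the states except $\zeta_i$. For every $c>0$,*
$$\limsup\ \mathbb P\Big(|\check M-M_{it}|\le c\sqrt{V_{it}^*/T}\ \Big|\ V_{it}^*>0\Big)\le2\Phi(c)-1.$$

*(ii) For each $s$ and $d$, there is a model satisfying Assumptions 3.1–3.3 in which, even if $\check M$ knows all the states,*
$$\liminf\ \mathbb P\Big(|\check M-M_{it}|>N^{-s/(2s+d)}(\log N)^{-3}\Big)\ge1/2.$$

*(iii) There is a model with $d=1$ that satisfies Assumptions 3.1 and 3.2 for every $s$ and has the following property. Whatever $N$ is, and even if $\check M$ knows all the functions,*
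$$\limsup_{T\to\infty}\ \mathbb P\big(\sqrt T|\check M-M_{it}|>c\big)\ge1/2\quad\text{for every }c>0.$$

Under Corollary 3.3, our estimator attains the bound in (i). This is optimality in each individual model, against competitors tailored to that model. Part (ii) shows that the exponent $1+d/(2s)$ cannot be lowered. Part (iii) shows that Assumption 3.3 cannot be dropped.

**Remark 1.** The limits hold for each fixed model and are not uniform over the smoothness class. This is unavoidable. The finite truncations of the model in (iii) satisfy Assumption 3.3 and share one smoothness bound. The proof of (iii) shows that no estimator is $\sqrt T$-consistent uniformly over them.

## 4 Application: Individual Treatment Effects

Let the potential outcomes be $z_{it}^{(\iota)}=h_t^{(\iota)}(\zeta_i)+\varepsilon_{it}$ for $\iota\in\{0,1\}$. We observe the treatment $\Upsilon_{it}$ and the outcome $z_{it}=z_{it}^{(\Upsilon_{it})}$. The target is $\Gamma_{it}=\Gamma_t(\zeta_i)$, where $\Gamma_t=h_t^{(1)}-h_t^{(0)}$.

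Choi and Kwon (2021) take the treatment probability to be constant over time and complete the two outcome matrices separately. We allow an unknown propensity $p_t(\zeta_i)$. We also use both arms, and the treatment history itself, to locate the unit.

Apply Algorithm 2 to $y_{it}=(\Upsilon_{it},\ \Upsilon_{it}z_{it},\ (1-\Upsilon_{it})z_{it})'$. Its mean is $g_t=(p_t,\ p_th_t^{(1)},\ (1-p_t)h_t^{(0)})'$, and its covariance matrix is

$$\Sigma=H\operatorname{diag}\big(p(1-p),\,p\sigma^2,\,(1-p)\sigma^2\big)H',\qquad H=\begin{pmatrix}1&0&0\\h^{(1)}&1&0\\-h^{(0)}&0&1\end{pmatrix}.$$

The pilots $\widetilde h_t^{(1)}=\widetilde x_{t,2}/\widetilde p_t$ and $\widetilde h_t^{(0)}=\widetilde x_{t,3}/(1-\widetilde p_t)$ are clipped as before. The estimate $\widehat\sigma^2$ averages $(z_{jt}-\widetilde h_t^{(\Upsilon_{jt})})^2$ over the window. Set

$$\widehat\Gamma_{it}=\frac{\widehat x_{t,2}}{\max\{\widehat x_{t,1},\underline p/2\}}-\frac{\widehat x_{t,3}}{\max\{1-\widehat x_{t,1},\underline p/2\}}.$$

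The information matrix is now

$$J(\zeta)=\mathbb E\left[\frac{p_t\nabla h_t^{(1)}\nabla h_t^{(1)\prime}+(1-p_t)\nabla h_t^{(0)}\nabla h_t^{(0)\prime}}{\sigma^2}+\frac{\nabla p_t\nabla p_t'}{p_t(1-p_t)}\right](\zeta).$$

**Theorem 4.1.** *Let Assumptions 3.1–3.4 hold for $(h_t^{(0)},h_t^{(1)},p_t)$, $\Upsilon_{it}$ and this $J$. Put $V_{it}^*=\nabla\Gamma_t(\zeta_i)'J(\zeta_i)^+\nabla\Gamma_t(\zeta_i)$. Conditionally on $V^*_{it}>0$,*

$$\left(\frac{V_{it}^*}T+\frac{\sigma^2\upsilon_k}{n\,p_t(\zeta_i)(1-p_t(\zeta_i))}\right)^{-1/2}(\widehat\Gamma_{it}-\Gamma_{it})\xrightarrow{D}\mathcal N(0,1).$$

*The variance may be replaced by $\widehat{\mathcal V}_{it}$ of Theorem 3.2, with*

$$\widehat a_t=\Big(-\frac{\widetilde h_t^{(1)}}{\widetilde p_t}-\frac{\widetilde h_t^{(0)}}{1-\widetilde p_t},\ \frac1{\widetilde p_t},\ -\frac1{1-\widetilde p_t}\Big)'.$$

*Corollary 3.3 and Theorem 3.4(i) hold with $\Gamma$ in place of $M$ and $h$, and with $S_{it}=\dot g_t'\Sigma^{-1}e_{it}$.*

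## 5 Conclusion

In a nonparametric panel with enough units, ignorance of the functions $h_t$ has no first-order cost for inference on an entry. Neither low rank nor identification of the states is needed for this conclusion, and a polynomial-time estimator attains it.

The theory has limits. It assumes independent periods and observation probabilities bounded away from zero. Unlike Choi and Kwon (2021), it does not cover cluster-dependent missingness or groups with a growing number of units. We have not studied finite-sample performance.

## Appendix A Proofs

### A.1 Local structure at almost every unit

Label the target unit $0$. Extend the anchor states $\zeta_a^*$ and the draws $\xi_a$ to infinite i.i.d. sequences, independent of the other units. Let $\mathcal F$ be the $\sigma$-field generated by these sequences and $\zeta_0$. Write $P$ for the law of a state.

Regard the random vector $g_1(\zeta)$ as a point $\Xi(\zeta)$ of the Hilbert space $\mathcal H$ of square-integrable random vectors. Thus $\langle\Xi(\zeta),\Xi(\zeta')\rangle=\mathbb E[g_1(\zeta)'g_1(\zeta')]$. The map $\Xi$ is $C^s$. Its derivative $\dot\Xi(\zeta)$ has rank $k(\zeta)$, because the eigenvalues of $\Sigma$ are bounded above and away from zero. Define

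$$Lx=\sum_{a\ge1}2^{-a}\xi_a\langle\Xi(\zeta_a^*),x\rangle,\qquad u(\zeta)=L\Xi(\zeta).$$

Let $k=k(\zeta_0)$, and let $v(\zeta)$ be the first $k$ coordinates of $u(\zeta)$. Put $u_0=u(\zeta_0)$, $v_0=v(\zeta_0)$ and $\mathcal B_b=\{\zeta:|u(\zeta)-u_0|\le b\}$. When $k=0$, the space $\mathbb R^k$ is a point of unit mass and matrices with $k$ columns are empty.

**Lemma A.1.** *For almost every realization of $\mathcal F$, there are a ball $\mathcal D\subset\mathbb R^k$ about $v_0$, a $C^s$ map $\chi:\mathcal D\to[0,1]^d$, a Borel set $\mathcal R$ containing a neighborhood of $\zeta_0$, and a number $\rho\in(0,\infty)$ with the following properties.*

*(i) For $\zeta\in\mathcal R$, we have $v(\zeta)\in\mathcal D$ and $\Xi(\zeta)=\Xi(\chi(v(\zeta)))$. The derivative of $\Xi\circ\chi$ at $v_0$ and the derivative $\dot v$ of $v$ at $\zeta_0$ both have rank $k$.*

*(ii) As $b\to0$, we have $b^{-k}P(\mathcal B_b)\to\rho$ and $b^{-k}P(\mathcal B_b\setminus\mathcal R)\to0$.*

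*(iii) Given $\zeta\in\mathcal B_b$, the vector $(v(\zeta)-v_0)/b$ converges in law to the uniform distribution on a nondegenerate centered ellipsoid.*

*Proof.* **Step 1: sheets.** Take an interior point near which the rank equals $k$. Choose a bounded linear map $\pi:\mathcal H\to\mathbb R^k$ such that $\pi\dot\Xi$ is onto at that point. By the inverse function theorem, $\alpha=\pi\Xi(\zeta)$ and $d-k$ of the original coordinates form $C^s$ coordinates that map a neighborhood $U$ onto a cube.

On $U$, the map $\pi$ is injective on the $k$-dimensional range of $\dot\Xi$. It annihilates the derivatives of $\Xi$ in the last $d-k$ coordinates, so those derivatives vanish. Hence $\Xi=\Psi(\pi\Xi)$ on $U$. Here $\Psi=\Xi\circ\chi_*$ for a $C^s$ map $\chi_*$, and $\pi\Psi(\alpha)=\alpha$.

By Assumption 3.3, countably many such sets $U$ cover $P$-almost every point. It suffices to treat $\zeta_0$ in one of them.

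Let $\mu$ be the law of $\Xi(\zeta)$, and let $X$ be its compact support. Through $\pi$, the restriction of $\mu$ to the image of $\Psi$ is a measure on $\mathbb R^k$. Let $\varrho$ be the density of its absolutely continuous part. Let $\mu_1$ be the image of $\varrho(\alpha)d\alpha$ under $\Psi$, and put $\mu_2=\mu-\mu_1$. Then $\mu_1$ and $\mu_2$ are mutually singular.

The law of $\pi\Xi(\zeta)$ on $\{\zeta\in U\}$ is absolutely continuous, so the image of $P|_U$ under $\Xi$ is dominated by $\mu_1$. A property that holds $\mu_1$-almost everywhere therefore holds at $\Xi(\zeta_0)$ for $P$-almost every $\zeta_0\in U$.

**Step 2: the features are injective almost everywhere.** Condition on the anchor states. Almost surely their images are dense in $X$, so they span the closed linear span $\mathcal H_0$ of $X$. For nonzero $x\in\mathcal H_0$, we then have $Lx\sim\mathcal N(0,c(x)^2I_D)$ with $c(x)>0$.

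Fix $x_*\in X$ and an integer $K$. The set $X_K=\{x\in X:c(x-x_*)\ge1/K\}$ lies in a Lipschitz image of $[0,1]^d$. It therefore contains an $\epsilon$-net of size $O(\epsilon^{-d})$. If $\|L\|\le K$ and $Lx=Lx_*$ for some $x\in X_K$, then $|L(x'-x_*)|\le K\epsilon$ for some point $x'$ of the net. This event has probability $O(\epsilon^{D-d})$.

Let $\epsilon\to0$ and take a union over $K$. Almost surely, $x_*$ is the only point of $X$ mapped to $Lx_*$. By Fubini's theorem, for almost every $L$ this holds at $\mu$-almost every $x_*$. Choose disjoint $\sigma$-compact carriers of $\mu_1$ and $\mu_2$ among these points. Their images under $L$ are disjoint, so the image measures $\nu_1$ and $\nu_2$ on $\mathbb R^D$ are mutually singular.

The component of $\Xi$ orthogonal to $\mathcal H_0$ vanishes $P$-almost everywhere. Its derivative vanishes at the Lebesgue density points of its zero set. Thus the range of $\dot\Xi(\zeta_0)$ lies in $\mathcal H_0$ almost surely. On this range, the first $k$ rows of $L$ are independent nondegenerate Gaussian vectors. They form an isomorphism almost surely.

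**Step 3: differentiation.** Write $\Xi(\zeta_0)=\Psi(\alpha_0)$. We apply the Lebesgue–Besicovitch differentiation theorem (Evans and Gariepy, 1992, Sections 1.6–1.7). Almost surely, $\alpha_0$ is a Lebesgue point of $\varrho$ with $0<\varrho(\alpha_0)<\infty$, and

$$\nu_2\{u:|u-u_0|\le b\}=o\big(\nu_1\{u:|u-u_0|\le b\}\big).\tag{A.1}$$

By Step 2 and compactness, the sets $\{x\in X:|Lx-u_0|\le b\}$ shrink to $\Xi(\zeta_0)$. Only values of $\alpha$ near $\alpha_0$ therefore contribute to the right side of (A.1). For these values,

$$L\Psi(\alpha)-u_0=G(\alpha-\alpha_0)+o(|\alpha-\alpha_0|),$$

where the first $k$ rows of $G$ form an invertible matrix. Substitute $\alpha=\alpha_0+b\theta$. The $\nu_1$-mass in (A.1) is then $(\rho+o(1))b^k$, with $\rho=\varrho(\alpha_0)\operatorname{vol}\{\theta:|G\theta|\le1\}$. Moreover, $\theta$ is asymptotically uniform on this ellipsoid. With (A.1), this proves (iii) and the first claim in (ii).

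The first $k$ coordinates of $L\Psi$ have a $C^s$ local inverse on a ball $\mathcal D$ about $v_0$. Let $\chi$ be $\chi_*$ composed with this inverse, and put $\mathcal R=\{\zeta:\Xi(\zeta)\in\Xi(\chi(\mathcal D))\}$. Then (i) holds. For small $b$, only $\mu_2$ contributes to $P(\mathcal B_b\setminus\mathcal R)$, so (A.1) completes (ii). ∎

### A.2 The filter

**Lemma A.2.** *Let $|\mathcal W|=n$, $|\phi_j|\le C_\phi$ and $\sum_{j\in\mathcal W}\phi_j\phi_j'\succeq2\gamma nI$. Suppose that $y_j=\Theta'\phi_j+\eta_j$ on a set $\mathcal G\subset\mathcal W$ with*

$$|\mathcal W\setminus\mathcal G|\le\epsilon n,\qquad\epsilon\le\frac{\gamma}{16C_\phi^2},\qquad\Big\|\sum_{j\in\mathcal G}\eta_j\eta_j'\Big\|\le\frac{\lambda^2}{16}.$$

*Then the final weights of Algorithm 1 satisfy $\sum_{\mathcal G}(1-w_j)\le\epsilon n$ and $\Lambda_w:=\sum_{\mathcal G}w_j\phi_j\phi_j'\succeq\gamma nI$. Its output satisfies*

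$$\Big\|\widehat\Theta-\Theta-\Lambda_w^{-1}\sum_{j\in\mathcal G}w_j\phi_j\eta_j'\Big\|\le\frac{C_\phi\lambda}\gamma\sqrt{\frac\epsilon n}.$$

*Proof.* Write $\mathcal G^c=\mathcal W\setminus\mathcal G$. We show by induction that $\sum_{\mathcal G}(1-w_j)\le\sum_{\mathcal G^c}(1-w_j)$. This holds initially. While it holds, $\sum_{\mathcal G}(1-w_j)\le\epsilon n$, and hence $\Lambda_w\succeq(2\gamma-2\epsilon C_\phi^2)nI\succeq\gamma nI$.

The normal equations give

$$\widehat\Theta-\Theta=\Lambda_w^{-1}\sum_{\mathcal G}w_j\phi_j\eta_j'+\Lambda_w^{-1}\sum_{\mathcal G^c}w_j\phi_jR_j'.\tag{A.2}$$

For a unit vector $x$, put $E_1^2=\sum_{\mathcal G}w_j(x'R_j)^2$ and $E_2^2=\sum_{\mathcal G^c}w_j(x'R_j)^2$. By Cauchy–Schwarz,

$$\Big|\sum_{\mathcal G^c}w_j\phi_jR_j'x\Big|\le C_\phi\sqrt{\epsilon n}\,E_2.\tag{A.3}$$

By (A.2), the values $x'R_j$ on $\mathcal G$ have two parts. The first is the residual from the weighted regression of $x'\eta_j$ on $\phi_j$ over $\mathcal G$. Its weighted norm is at most $\lambda/4$. The second comes from the last term of (A.2). By (A.3), its weighted norm is at most $(\gamma n)^{-1/2}C_\phi\sqrt{\epsilon n}\,E_2\le E_2/4$. Hence $E_1\le(\lambda+E_2)/4$.

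If $x$ is in the range of $\Pi$, then $E_1^2+E_2^2>\lambda^2$. This gives $E_1\le\frac12(E_1^2+E_2^2)^{1/2}$, so $E_1\le E_2$. Summing over an orthonormal basis of that range yields

$$\sum_{\mathcal G}w_j|\Pi R_j|^2\le\sum_{\mathcal G^c}w_j|\Pi R_j|^2.$$

The update thus removes no more weight from $\mathcal G$ than from $\mathcal G^c$, which completes the induction. At termination, $E_2\le\lambda$ for every unit vector $x$. The final bound follows from (A.2) and (A.3). ∎

### A.3 Expansion of the estimated row

We now condition on a realization of $\mathcal F$ for which Lemma A.1 holds and $|\xi_a|=O(a)$. Constants may depend on this realization unless stated otherwise. Conditional convergence in probability implies the unconditional statement by dominated convergence.

Let $b=b_k$ and $r=T^{-1/2}+(Nb^k)^{-1/2}$. The definition of $b_k$ gives $r\le2\tau^{-k/2}(b/\tau)^s$ and $b^s\le\tau^sr$. By Assumption 3.4, $b/\tau$ is bounded by a negative power of $N$. Since $s>1$,

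$$\delta\le r,\qquad b^s=o(r),\qquad(b+r/b)\log^2N\to0,\qquad Nb^k\to\infty.\tag{A.4}$$

Let $F$ stack the Jacobians $F_t$ of $g_t\circ\chi$ at $v_0$. They are i.i.d. and bounded. Let $\Sigma$ be the block diagonal covariance matrix of $e_0$ given the latent variables. By Lemma A.1(i) and the law of large numbers, $F'\Sigma^{-1}F/T\to J_0$ for a positive definite matrix $J_0$. Put $Q=F(F'\Sigma^{-1}F)^{-1}F'\Sigma^{-1}$.

The oracle window $\mathcal W^\circ$ is the set of donors with $\zeta_j\in\mathcal B_b\cap\mathcal R$. For $j\in\mathcal W^\circ$, define

$$\phi_j=\phi\Big(\frac{v(\zeta_j)-v_0}b\Big),\qquad\kappa_j=\phi(0)'\Big(\sum_{l\in\mathcal W^\circ}\phi_l\phi_l'\Big)^{-1}\phi_j.$$

Set $\kappa_j=0$ otherwise, and put $\bar e=\sum_j\kappa_je_j$.

**Proposition A.3.** *We have $\widehat k=k$ w.p.a.1, $n/(Nb^k)\to_p\rho$ and $\widehat\sigma^2\to_p\sigma^2$. Both $n\sum_j\kappa_j^2$ and $n\widehat\upsilon$ converge in probability to $\upsilon_k$. Moreover, $|\widetilde x-x_0|+\|\widehat F-F\|=o_p(\sqrt T)$, $\widehat F'\widehat\Sigma^{-1}\widehat F/T\to_pJ_0$, and*

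$$|\widehat x-x_0-Qe_0-\bar e|=o_p(\sqrt T\,r).\tag{A.5}$$

*Proof.* **Step 1: features.** Given all the states, $\widehat u_j$ is an average of $T$ i.i.d. vectors whose sub-exponential norms are bounded uniformly in $j$. Its mean is within $O(A2^{-A})=O(\delta)$ of $u(\zeta_j)$. Bernstein's inequality gives

$$|\bar u-u_0|=O_p(\delta),\qquad\max_j|\widehat u_j-u(\zeta_j)|=O_p(\delta\sqrt{\log N}).\tag{A.6}$$

For each constant $C$, only a bounded number of grid points lie within $C\delta$ of $u_0$. By a union bound, it suffices to prove the proposition when $\bar u$ is replaced by an arbitrary nonrandom sequence with $|\bar u-u_0|=O(\delta)$. We make this replacement. Then $\widehat Q$ does not depend on the data of unit $0$.

**Step 2: the window.** Fix $\epsilon>0$. By (A.4) and (A.6), w.p.a.1 the set $\mathcal W(b)$ contains every donor with state in $\mathcal B_{(1-\epsilon)b}$, and contains only donors with state in $\mathcal B_{(1+\epsilon)b}$. These counts are binomial, so Lemma A.1(ii) gives $|\mathcal W(b)|/(Nb^k)\to_p\rho$. The same argument applies to $\bar b$ and $2\bar b$. Hence $\widehat k=k$ w.p.a.1.

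It also follows that the symmetric difference of $\mathcal W$ and $\mathcal W^\circ$ has $o_p(n)$ elements. Put $\mathcal G=\mathcal W\cap\mathcal W^\circ$. The regressors are bounded, and $\max_{\mathcal G}|\widehat\phi_j-\phi_j|=o_p(1)$. By Lemma A.1(iii), both $n^{-1}\sum_{\mathcal W}\widehat\phi_j\widehat\phi_j'$ and $n^{-1}\sum_{\mathcal W^\circ}\phi_j\phi_j'$ converge to the same positive definite matrix $\Lambda$.

The number $\phi(0)'\Lambda^{-1}\phi(0)$ is invariant under linear changes of variables, so it equals $\upsilon_k$. This proves the claims about $\sum_j\kappa_j^2$ and $\widehat\upsilon$.

**Step 3: the regression on $\mathcal G$.** The functions are independent of the states and of $\mathcal F$. Lemma A.1(i) therefore gives $g_t(\zeta_j)=g_t(\chi(v(\zeta_j)))$ almost surely, for all $t$ and all $j\in\mathcal W^\circ\cup\{0\}$. The functions $g_t\circ\chi$ are uniformly bounded in $C^s$.

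Let $\Theta'\phi((v-v_0)/b)$ be their stacked Taylor polynomial of degree $m$ at $v_0$. Its intercept is $x_0$, its linear coefficients are $bF$, and its higher coefficients have norm $O(b^2\sqrt T)$. Let $\Delta_j$ be the first $k$ coordinates of $(u(\zeta_j)-u_0)-(\widehat u_j-\bar u)$. For $j\in\mathcal G$,

$$y_j=\Theta'\widehat\phi_j+\eta_j,\qquad\eta_j=e_j+F\Delta_j+\beta_j,$$

where, by (A.4) and (A.6),

$$\max_{\mathcal G}|\Delta_j|=O_p(r\sqrt{\log N}),\qquad\max_{\mathcal G}|\beta_j|\le C\sqrt T\big(b^s+b\max_{\mathcal G}|\Delta_j|\big)=o_p(\sqrt T\,r).$$

Let $\mathcal E$ be the matrix with rows $e_j'$, $j\in\mathcal W^\circ$. The set $\mathcal W^\circ$ is determined by the states. Given the latent variables, each coordinate of $e_{jt}$ thus yields a matrix with independent, centered, sub-Gaussian entries. By Vershynin (2018, Theorem 4.4.5), w.p.a.1,

$$\|\mathcal E\|\le C_1(\sqrt n+\sqrt T),\tag{A.7}$$

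where $C_1$ depends only on $B$. We require $c_0\ge5C_1$. Note that $\sqrt n+\sqrt T$ is of exact order $\sqrt{nT}\,r$.

**Step 4: the first filter.** By Step 3, the matrix with rows $\eta_j'$, $j\in\mathcal G$, has norm $O_p((\sqrt n+\sqrt T)\sqrt{\log N})=o_p(\lambda_1)$. Lemma A.2 applies w.p.a.1. It gives $\|\widehat\Theta-\Theta\|=O_p(\lambda_1/\sqrt n)$, and hence

$$|\widetilde x-x_0|=O_p(\sqrt T\,r\log N),\qquad\|\widehat F-F\|=O_p\big(\sqrt T\,(r/b)\log N\big).\tag{A.8}$$

Thus $\widetilde p_t$ and $\widetilde h_t$ are consistent in mean square over $t$. On $\mathcal G$ we have $|h_t(\zeta_j)-h_t(\zeta_0)|\le Cb$, and $\mathcal G$ contains all but $o_p(n)$ units of the window. So the average of $(h_t(\zeta_j)-\widetilde h_t)^2$ over the window and over time is $o_p(1)$.

Uniformly over donors, Bernstein's inequality gives $T^{-1}\sum_t\omega_{jt}(\varepsilon_{jt}^2-\sigma^2)=o_p(1)$, and $T^{-1}\sum_t\omega_{jt}\ge\underline p/2$ w.p.a.1. It follows that $\widehat\sigma^2\to_p\sigma^2$.

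Consequently $\|\widehat\Sigma^{-1}\|=O_p(1)$ and $T^{-1}\sum_t\|\widehat\Sigma_t^{-1}-\Sigma_t^{-1}\|^2=o_p(1)$. Since the $F_t$ are bounded, $\|\widehat\Sigma^{-1}\widehat F-\Sigma^{-1}F\|=o_p(\sqrt T)$. This gives $\widehat F'\widehat\Sigma^{-1}\widehat F/T\to_pJ_0$ and

$$\|\widehat Q-Q\|=o_p(1),\qquad\|Q\|=O_p(1).\tag{A.9}$$

**Step 5: the second filter.** Since $\widehat P\widehat F=0$, (A.4) and (A.8) give

$$\max_{\mathcal G}|\widehat PF\Delta_j|\le\|\widehat F-F\|\max_{\mathcal G}|\Delta_j|=o_p(\sqrt T\,r).$$

Thus $\max_{\mathcal G}|\widehat P\eta_j-\widehat Pe_j|=o_p(\sqrt T\,r)$. By (A.7), the matrix with rows $(\widehat P\eta_j)'$ has norm at most $(C_1+o_p(1))(\sqrt n+\sqrt T)$, which is below $\lambda_2/4$ w.p.a.1.

Lemma A.2 is deterministic, so the dependence of $\widehat P$ on the data is harmless. Applying it with $\epsilon=o_p(1)$ yields

$$\Big|\check x-\widehat Px_0-\sum_{\mathcal G}\widetilde\kappa_j\widehat P\eta_j\Big|=o_p(\sqrt T\,r),\qquad\widetilde\kappa_j=w_j\,\phi(0)'\Lambda_w^{-1}\widehat\phi_j.$$

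Set $\widetilde\kappa_j=0$ outside $\mathcal G$. Both $n\widetilde\kappa_j$ and $n\kappa_j$ are uniformly bounded w.p.a.1. Since $\sum_{\mathcal G}(1-w_j)=o_p(n)$, we have $\Lambda_w/n\to_p\Lambda$. Hence, uniformly on $\mathcal G$,

$$n|\widetilde\kappa_j-\kappa_j|\le C(1-w_j)+o_p(1).$$

As $|\mathcal W^\circ\setminus\mathcal G|=o_p(n)$, this gives $|\widetilde\kappa-\kappa|=o_p(n^{-1/2})$. By (A.7), $|\sum_j(\widetilde\kappa_j-\kappa_j)e_j|\le\|\mathcal E\|\,|\widetilde\kappa-\kappa|=o_p(\sqrt T\,r)$. Also $\sum_j|\widetilde\kappa_j|=O_p(1)$. Therefore

$$|\check x-\widehat P(x_0+\bar e)|=o_p(\sqrt T\,r).\tag{A.10}$$

**Step 6: the last regression.** We have $\widehat x-x_0=\widehat Qe_0+(I-\widehat Q)(\check x-x_0)$. Since $(I-\widehat Q)\widehat F=0$, we also have $(I-\widehat Q)\widehat P=I-\widehat Q$. By (A.9) and (A.10),

$$|\widehat x-x_0-\widehat Qe_0-\bar e+\widehat Q\bar e|=o_p(\sqrt T\,r).$$

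The matrix $\widehat Q-Q$ has rank at most $2k$ and is independent of $e_0$ given the latent variables. A conditional second moment bound gives $|(\widehat Q-Q)e_0|=o_p(1)$. Similarly, $|Q\bar e|=O_p(n^{-1/2})$ and $|\bar e|=O_p(\sqrt{T/n})$. Hence $|\widehat Q\bar e|=o_p(\sqrt T\,r)$ by (A.9). As $\sqrt T\,r\ge1$, this proves (A.5). ∎

### A.4 Proofs of Theorems 3.1, 3.2 and 4.1

*Proof of Theorem 3.1.* Given all the states, the periods are i.i.d., and Algorithm 2 is equivariant under permutations of the periods. The blocks $Z_t$ of the vector in (A.5) are therefore exchangeable. For any nonrandom $\mathcal T$,

$$\mathbb E\Big[\frac1{|\mathcal T|}\sum_{t\in\mathcal T}|Z_t|^2\ \Big|\ \sum_{t\le T}|Z_t|^2\Big]=\frac1T\sum_{t\le T}|Z_t|^2=o_p(r^2).\tag{A.11}$$

By the conditional Markov inequality, the average of $|Z_t|^2$ over $\mathcal T$ is $o_p(r^2)$. In the same way, the average of $|\widehat x_t-x_{0t}|^2$ over $\mathcal T$ is $O_p(r^2)$.

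Differentiating the identity in Lemma A.1(i) gives $\dot g_t(\zeta_0)=F_t\dot v$ almost surely. Hence $J(\zeta_0)=\dot v'J_0\dot v$. Since $\dot v$ has full row rank, $\dot vJ(\zeta_0)^+\dot v'=J_0^{-1}$. Uniformly in $t$,

$$(Qe_0)_t=F_tJ_0^{-1}\frac{F'\Sigma^{-1}e_0}T+o_p(T^{-1/2})=\dot g_t(\zeta_0)J(\zeta_0)^+\frac1T\sum_\ell S_{0\ell}+o_p(T^{-1/2}).$$

Let $a_t=(-h_t(\zeta_0),1)'/p_t(\zeta_0)$. The clipped ratio in Step 5 of Algorithm 2 satisfies

$$|\widehat M_{0t}-M_{0t}-a_t'(\widehat x_t-x_{0t})|\le C|\widehat x_t-x_{0t}|^2.$$

By (2.1), $a_t'\dot g_t(\zeta_0)=\nabla h_t(\zeta_0)'$ and

$$p_t(\zeta_0)\,a_t'e_{jt}=\omega_{jt}\varepsilon_{jt}+(\omega_{jt}-p_t(\zeta_j))(h_t(\zeta_j)-h_t(\zeta_0)).$$

After summation with weights $\kappa_j$, the last term has conditional second moment at most $Cb^2\sum_j\kappa_j^2$. This proves (3.1) and the bound on the remainder.

Given all the latent variables, the two leading terms of (3.1) form a sum of independent centered variables. Its variance is $\mathcal V_{0t}+o_p(r^2)$. The sum of the third absolute moments is $O_p(T^{-2}+n^{-2})=o_p(r^3)$. On $\{V_{0t}^*>0\}$, we have $r^2/\mathcal V_{0t}=O_p(1)$. Lyapunov's theorem and Slutsky's lemma give the normal limit. ∎

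*Proof of Theorem 3.2.* Apply the argument of (A.11) to the blocks of $\widetilde x-x_0$ and $\widehat F-F$. With Proposition A.3, this shows that $\widehat F_t$, $\widehat a_t$ and $\widehat\Sigma_t$ are consistent for the given $t$. Moreover, $a_t'F_tJ_0^{-1}F_t'a_t=V_{0t}^*$ and $a_t'\Sigma_ta_t=\sigma^2/p_t(\zeta_0)$. Thus $\widehat{\mathcal V}_{0t}=\mathcal V_{0t}+o_p(r^2)$. ∎

*Proof of Theorem 4.1.* Sections A.1–A.3 do not use the dimension of $y_{it}$. Their argument for $\widehat\sigma^2$ applies to each arm. With $H$ as in Section 4,

$$e_{it}=H\big(\Upsilon_{it}-p,\ \Upsilon_{it}\varepsilon_{it},\ (1-\Upsilon_{it})\varepsilon_{it}\big)',\qquad\dot g_t=H\big(\nabla p_t,\ p\nabla h_t^{(1)},\ (1-p)\nabla h_t^{(0)}\big)'.$$

Hence $\mathbb E[\dot g_t'\Sigma^{-1}\dot g_t]$ is the stated $J$. The gradient $a_t$ of $x\mapsto x_2/x_1-x_3/(1-x_1)$ at $g_t(\zeta_0)$ satisfies $a_t'H=(0,\,1/p,\,-1/(1-p))$. So $a_t'\dot g_t=\nabla\Gamma_t'$ and $a_t'\Sigma_ta_t=\sigma^2/(p(1-p))$. The two preceding proofs now apply with these expressions. So does the proof of Theorem 3.4(i), since $J$ is the Fisher information of $(\Upsilon_{it},z_{it})$. ∎

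### A.5 Proof of Theorem 3.4

*Part (i).* Condition on $(h_t,p_t)$. Let $\mathbb P_\zeta$ be the law of everything available to the estimator when $\zeta_i=\zeta$. Only the data of unit $i$ enter the likelihood ratio.

The periods $\ell\ne t$ are i.i.d. Their likelihood is continuously differentiable in $\zeta$, with continuous information $J(\zeta)$. The single period $t$ is asymptotically negligible. By local asymptotic normality (van der Vaart, 1998, Lemma 7.6 and Theorem 7.2), at each interior $\zeta$,

$$\mathrm{TV}(\mathbb P_\zeta,\mathbb P_{\zeta+a/\sqrt T})\to2\Phi\big(\tfrac12\sqrt{a'J(\zeta)a}\big)-1.\tag{A.12}$$

Fix $c'>c$, and write $V^*(\zeta)$ for $V_{it}^*$ at $\zeta_i=\zeta$. If $V^*(\zeta)>0$, approximate a suitable multiple of $J(\zeta)^+\nabla h_t(\zeta)$ by a rational vector. This gives a rational vector $a$ and a rational number $\theta$ with

$$c\sqrt{V^*(\zeta)}<\theta<\tfrac12a'\nabla h_t(\zeta),\qquad a'J(\zeta)a<4c'^2.$$

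Partition the interior points with $V^*>0$ into countably many Borel sets $E$, on each of which one pair $(a,\theta)$ works. Let $f_E$ be the density of the state multiplied by the indicator of $E$. Put $a_T=a/\sqrt T$, $\theta_T=\theta/\sqrt T$ and $G_\zeta(x)=\mathbb P_\zeta(\check M\le x)$. Then

$$\mathbb P(|\check M-M_{it}|<\theta_T,\ \zeta_i\in E)\le\int f_E(\zeta)\big\{G_\zeta(h_t(\zeta)+\theta_T)-G_\zeta(h_t(\zeta)-\theta_T)\big\}d\zeta.$$

Substitute $\zeta+a_T$ for $\zeta$ in the second term, setting that term to zero outside the cube. Translation is continuous in $L^1$, so the right side equals

$$\int f_E(\zeta)\big\{G_\zeta(h_t(\zeta)+\theta_T)-G_{\zeta+a_T}(h_t(\zeta+a_T)-\theta_T)\big\}d\zeta+o(1).$$

For each $\zeta\in E$, eventually $h_t(\zeta+a_T)-\theta_T\ge h_t(\zeta)+\theta_T$. The expression in braces is then at most the distance in (A.12). By Fatou's lemma, the limit superior is at most $(2\Phi(c')-1)P(E)$. Sum over $E$ and integrate over $(h_t,p_t)$, again by Fatou's lemma. Letting $c'\downarrow c$ proves (i).

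*Part (ii).* We use the bump construction of Stone (1980) at all scales at once. Take uniform states, $p_t\equiv1/2$ and standard normal noise. Let $\varphi$ be a smooth function that is positive inside the unit cube and zero outside it. With independent random signs $\vartheta$, put

$$h_t(\zeta)=\sum_{j\le d}\vartheta_{tj}\zeta^{(j)}+\sum_{l\ge1}l^{-2}2^{-ls}\sum_{\nu\in\{0,\dots,2^l-1\}^d}\vartheta_{tl\nu}\,\varphi(2^l\zeta-\nu),$$

where $\zeta^{(j)}$ is the $j$th coordinate. Level $l$ has $C^s$ norm $O(l^{-2})$, and $J\succeq I/2$. So Assumptions 3.1–3.3 hold.

Choose $l$ with $2^l\asymp N^{1/(2s+d)}$, and put $\alpha=l^{-2}2^{-ls}$. Reveal all the states and all the signs, except the level-$l$ sign in period $t$ whose cube contains $\zeta_i$. The two remaining laws of the data have expected Kullback–Leibler divergence $O(\alpha^2(1+N2^{-ld}))=o(1)$. No rule recovers this sign with probability above $1/2+o(1)$.

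The two values of $M_{it}$ differ by $2\alpha\varphi(U)$, where $U$ is uniform on the cube. W.p.a.1, $\alpha\varphi(U)>N^{-s/(2s+d)}(\log N)^{-3}$. An estimator with error at most the latter quantity would recover the sign. This proves (ii).

*Part (iii).* Start from $[0,1]$. Inside each interval of level $l-1$, place $4^l$ disjoint closed intervals of equal length that fill a fraction $1-4^{-l}$ of it. The resulting Cantor set has positive measure. Let the states be uniform on it, and take $p_t\equiv1/2$ and standard normal noise.

For an interval $K$ of level $l$, let $\varphi_K$ be smooth, equal to one on $K$ and zero on the other intervals of that level. With independent random signs, put

$$h_t=\sum_{l\ge1}\alpha_l\sum_{K\text{ of level }l}\vartheta_{tK}\varphi_K,\qquad\alpha_l=\sqrt{l/T_l}.$$

Choose integers $T_l$ increasing so fast that

$$\sum_l\alpha_l\sum_{K\text{ of level }l}\|\varphi_K\|_{C^l}<\infty,\qquad\sqrt{T_l}\sum_{l'>l}\alpha_{l'}\to0,\qquad\frac{l^2}{T_l}\to0.$$

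Then every derivative of $h_t$ has a nonrandom bound.

Take $T=T_l$. Reveal all the functions, the complete row of unit $i$, and the interval of level $l-1$ containing $\zeta_i$. The other units then carry no further information. The levels above $l$ change the law of the row by $o(1)$ in total variation and change the target by $o(T^{-1/2})$.

After discarding those levels and subtracting the known lower ones, we observe $(\alpha_l\vartheta_{\ell K}+\varepsilon_{i\ell})_{\ell\le T}$. Here $K$ is uniform among $4^l$ intervals, and the target is $\alpha_l\vartheta_{tK}$.

Let $n_\pm$ count the intervals with $\vartheta_{tK}=\pm1$, so that $n_\pm/4^l\to_p1/2$. Let $\mathbb P_\pm$ be the corresponding mixtures. Their $\chi^2$ divergences from $\mathcal N(0,I_T)$ are

$$\frac1{n_\pm^2}\sum_{K,K'}\exp\Big(\alpha_l^2\sum_{\ell\le T}\vartheta_{\ell K}\vartheta_{\ell K'}\Big)-1,$$

where $K$ and $K'$ run over the intervals of the given sign. Average over the signs in the periods other than $t$. The result is at most $e^l/n_\pm+\exp(\alpha_l^2+T\alpha_l^4/2)-1$, which tends to zero in probability.

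Hence $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to_p0$. Every estimator therefore errs by at least $\alpha_l/2$ with probability at least $1/2-o(1)$. Since $\sqrt T\alpha_l=\sqrt l\to\infty$, this proves (iii). ∎

## References

AALIPUR, B. AND R. KILBY (2026): "Leave-one-out neighborhood smoothing for graphons: Berry–Esseen bounds and edge-wise confidence intervals," arXiv:2602.02319.

AAMARI, E. AND C. LEVRARD (2019): "Nonasymptotic rates for manifold, tangent space and curvature estimation," *Annals of Statistics*, 47, 177–204.

ABADIE, A., A. AGARWAL, R. DWIVEDI, AND A. SHAH (2024): "Doubly robust inference in causal latent factor models," arXiv:2402.11652.

BARAŃSKI, K., Y. GUTMAN, AND A. ŚPIEWAK (2020): "A probabilistic Takens theorem," *Nonlinearity*, 33, 4940–4966.

BONHOMME, S., T. LAMADON, AND E. MANRESA (2022): "Discretizing unobserved heterogeneity," *Econometrica*, 90, 625–643.

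CHEN, Y., J. FAN, C. MA, AND Y. YAN (2019): "Inference and uncertainty quantification for noisy matrix completion," *Proceedings of the National Academy of Sciences*, 116, 22931–22937.

CHERNOZHUKOV, V., C. HANSEN, Y. LIAO, AND Y. ZHU (2023): "Inference for low-rank models," *Annals of Statistics*, 51, 1309–1330.

CHOI, J. AND H. KWON (2021): "Inference for low-rank estimation with applications," working paper.

CHOI, J., H. KWON, AND Y. LIAO (2024): "Inference for low-rank completion without sample splitting with application to treatment effect estimation," *Journal of Econometrics*, 240; arXiv:2307.16370.

DEANER, B., C.-W. HSIANG, AND A. ZELENEEV (2025): "Inferring treatment effects in large panels by uncovering latent similarities," arXiv:2503.20769.

DIAKONIKOLAS, I., G. KAMATH, D. KANE, J. LI, A. MOITRA, AND A. STEWART (2019): "Robust estimators in high dimensions without the computational intractability," *SIAM Journal on Computing*, 48, 742–864.

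DWIVEDI, R., K. TIAN, S. TOMKINS, P. KLASNJA, S. MURPHY, AND D. SHAH (2022): "Counterfactual inference for sequential experiments," arXiv:2202.06891.

EVANS, L. C. AND R. F. GARIEPY (1992): *Measure Theory and Fine Properties of Functions*, CRC Press.

FAN, J. AND Y. LIAO (2022): "Learning latent factors from diversified projections and its applications to over-estimated and weak factors," *Journal of the American Statistical Association*, 117, 909–924.

FENG, Y. (2020): "Causal inference in possibly nonlinear factor models," arXiv:2008.13651.

——— (2023): "Optimal estimation of large-dimensional nonlinear factor models," arXiv:2311.07243, revised 2026.

HUANG, C. AND Y. GU (2026): "From good starts to optimal inference: Generalized latent factor models with missing data," arXiv:2609.11740.

HUNT, B. R. AND V. Y. KALOSHIN (1999): "Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces," *Nonlinearity*, 12, 1263–1275.

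STEINHARDT, J., M. CHARIKAR, AND G. VALIANT (2018): "Resilience: A criterion for learning in the presence of arbitrary outliers," in *Innovations in Theoretical Computer Science*.

STONE, C. J. (1980): "Optimal rates of convergence for nonparametric estimators," *Annals of Statistics*, 8, 1348–1360.

VAN DER VAART, A. W. (1998): *Asymptotic Statistics*, Cambridge University Press.

VERSHYNIN, R. (2018): *High-Dimensional Probability*, Cambridge University Press.

XIA, D. AND M. YUAN (2021): "Statistical inferences of linear forms for noisy matrix completion," *Journal of the Royal Statistical Society: Series B*, 83, 58–77.

YAN, Y. AND M. J. WAINWRIGHT (2024): "Entrywise inference for missing panel data: A simple and instance-optimal approach," arXiv:2401.13665.

ZHANG, Y., E. LEVINA, AND J. ZHU (2017): "Estimating network edge probabilities by neighbourhood smoothing," *Biometrika*, 104, 771–783.
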